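# Transition Laws That Reduce Stochastic Games to Static Games: A Complete Characterization

Claude

*Autonomous unpublished manuscript*

***Abstract*— A stochastic game in which one player controls the transitions can be replaced by a static game and solved by linear programming or regret minimization. This paper determines all transition laws for which such a reduction works for every cost function. From the transition law one computes, in polynomial time, a partition of the states into layers and the players, if any, who own each state. The static game played with deterministic policies always has the correct value if and only if each layer is owned by one player. If each state has an owner, then every game on the transition law, zero-sum or not, can be solved exactly by finitely many linear programs. If some state has no owner, then some rational cost function gives the value $\sqrt2$. This yields a necessary and sufficient condition on the transitions for the ordered field property. The results hold for discounted games and for irreducible average-cost games.**

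## I. Introduction

In a stochastic game [1], the actions of two players determine both the current cost and the law of the next state. Such games are much easier when a single player controls the transitions. They can then be solved by one linear program [2], [3], or by one matrix game whose pure strategies are the deterministic stationary policies [4]. Guan, Raginsky, Willett, and Zois [5] used this structure to approximate the finite-horizon value by regret minimization in a static game over occupation measures. It is natural to ask how much of the single-controller assumption this approach needs.

There is an arithmetic obstruction. A matrix game with rational entries has a rational value [6], but a stochastic game with rational data need not. A class of games whose solutions lie in the field generated by the data is said to have the *ordered field property*. Without it, no finite sequence of arithmetic operations, comparisons, and linear programs can solve the class exactly.

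Parthasarathy and Raghavan [2] proved the property for single-controller games. It was then established for zero-sum games with switching control, where the controller depends on the state [7], for two classes that also restrict the costs [8], [9], and for certain mixtures of these [10]; see the survey [11]. For nonzero-sum discounted games, it is known under a single controller [2], [12] and under perfect information [13]. Examples with irrational values appear in [14], [15]. Attia and Oliu-Barton [16], [17] express the value through matrices of determinants, whose ranks bound its algebraic degree. As far as we know, no necessary and sufficient condition on the transitions has been given.

In this paper, we fix the transition law and let the costs vary, as was done for ergodicity in [18]. We show that every transition law is of one of three types, which can be told apart in polynomial time.

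1. The static game of [4], [5] has the correct value for every cost.
2. That static game has the wrong value for some cost, but finitely many linear programs solve every game, including nonzero-sum ones.
3. The ordered field property fails, already for zero-sum games.

The first type is larger than the known examples suggest. It contains irreducible laws in which both players affect the transitions at the same state.

*Notation.* We write $\operatorname{val}[M]$ for the value of the matrix game $M$ in which the row player minimizes. The coordinate vectors are denoted by $e_y$. Inequalities between vectors are entrywise.

## II. Problem formulation

The state space $\mathsf X$ and the action spaces $\mathsf U_1,\mathsf U_2$ are finite, and each player has at least two actions. At state $x$, which both players observe, they choose actions $a$ and $b$ simultaneously. Player 1 pays $c(x,a,b)\in\mathbb R$ to Player 2, and the next state has law $K(\cdot|x,a,b)$. We write $c_x$ for the matrix $c(x,\cdot,\cdot)$.

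A *stationary pair* $\pi=(\sigma,\tau)$ specifies mixed actions $\sigma_x,\tau_x$ at each state. For a matrix $M$, put $\pi_x[M]=\sigma_x^\top M\tau_x$.

We treat two criteria together. Each defines linear maps $L_x:\mathbb R^{\mathsf X}\to\mathbb R^{\mathsf U_1\times\mathsf U_2}$.

**(D) Discounted cost**, with factor $\beta\in(0,1)$:
$$L_x(v)_{ab}=v(x)-\beta\sum_yK(y|x,a,b)v(y).$$

**(A) Long-run average cost**, where every stationary pair is assumed to induce an irreducible chain. Fix a state $o$ and set
$$L_x(v)_{ab}=v(o)+v(x)-\sum_yK(y|x,a,b)v(y).$$

Unless stated otherwise, $K$ and $\beta$ are rational.

Define the square matrix $L_\pi$ by $(L_\pi v)(x)=\pi_x[L_x(v)]$. It is invertible. This is clear in case (D). In case (A), integrating $L_\pi v=0$ against the invariant law gives $v(o)=0$. Then $v$ is harmonic, hence constant, hence zero. Put
$$g_y^\pi=L_\pi^{-1}e_y,\qquad D(\pi)=\det L_\pi .$$
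Since $D$ never vanishes, it has constant sign.

Let $\mathsf Z=\mathsf X$ in case (D) and $\mathsf Z=\{o\}$ in case (A). For $z\in\mathsf Z$, the numbers $g^\pi_y(z)\ge0$ form an occupation measure: the discounted visit counts from $z$ in case (D), and the invariant law in case (A). The cost of $\pi$ is therefore
$$\gamma_z(\pi)=\sum_y g_y^\pi(z)\,\pi_y[c_y].\tag{1}$$
With $z_x=x$ in case (D) and $z_x=o$ in case (A), we have
$$g^\pi_x(z_x)>0\quad\text{for all }\pi\text{ and }x.\tag{2}$$

The Shapley equation
$$\operatorname{val}[c_x-L_x(v)]=0\qquad(x\in\mathsf X)\tag{3}$$
has a solution. For any solution, $(v(z))_{z\in\mathsf Z}$ is the *value* of the game, and optimal actions in (3) form optimal stationary strategies [1], [19].

In a nonzero-sum game, Player $i$ minimizes a cost $c^i$. A pair $(\sigma,\tau)$ is a Nash equilibrium, with costs $v^i(z)$, if the Bellman conditions
$$\begin{aligned}
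&[c^1_x-L_x(v^1)]\,\tau_x\ge0,&&\text{with equality on }\operatorname{supp}\sigma_x,\\
&\sigma_x^\top[c^2_x-L_x(v^2)]\ge0,&&\text{with equality on }\operatorname{supp}\tau_x
\end{aligned}\tag{4}$$
hold at every state.

Finally, the *static game* $G_z$ is the matrix game in which the players choose deterministic policies $f:\mathsf X\to\mathsf U_1$ and $h:\mathsf X\to\mathsf U_2$, and Player 1 pays $\gamma_z(f,h)$. With a single controller in case (A), the mixed strategies of Player 1 correspond to points of the state-action polytope. Then $G_o$ is the auxiliary game of [5], except that Player 2 may use the state.

## III. An auxiliary graph and its layers

Nothing in this section depends on the costs or on the rationality of $K$ and $\beta$.

### A. Layers and owners

For a stationary pair $\pi$, define the *influence matrices*
$$M^\pi_{xy}=L_x(g^\pi_y).$$
For $y\ne x$, the entry $-M^\pi_{xy}(a,b)$ measures how the visits to $y$ change when $(a,b)$ is played once at $x$ in place of $\pi$. For all $\pi,\pi'$, the definitions give
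$$\pi_x[M^\pi_{xy}]=\mathbf 1\{x=y\},\qquad L_{\pi'}L_\pi^{-1}=\big(\pi'_x[M^\pi_{xy}]\big)_{x,y}.\tag{5}$$
In particular, if $\pi'$ differs from $\pi$ only at $x$, then
$$D(\pi')/D(\pi)=\pi'_x[M^\pi_{xx}].\tag{6}$$
So all entries of $M^\pi_{xx}$ are positive.

Let $\Gamma_\pi$ be the directed graph on $\mathsf X$ with an arc $x\to y$ whenever $M^\pi_{xy}\ne0$. A set of states is *closed* if no arc leaves it. The strongly connected components are called *layers*. Define
$$\mathcal F_x=\operatorname{span}\{M^\pi_{xy}: y\text{ is in the layer of }x\}.$$

**Lemma 1.** *The closed sets, the layers, and the spaces $\mathcal F_x$ do not depend on $\pi$. Moreover, $\Gamma_\pi$ is transitive for some completely mixed $\pi$.*

*Proof.* For $S\subseteq\mathsf X$, let $W(S)=\bigcap_{x\in S}\ker L_x$. If $v=\sum_ys_yg^\pi_y$, then $s_x=\pi_x[L_x(v)]$. Hence
$$W(S)\subseteq\operatorname{span}\{g_y^\pi:y\notin S\},$$
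with equality exactly when $S$ is closed. So $S$ is closed if and only if $\dim W(S)=|\mathsf X|-|S|$, a condition that does not involve $\pi$. The closed sets determine reachability, and hence the layers.

Let $P_x$ be the set of states from which $x$ is reachable. Its complement is closed, so the space
$$W_x:=W(\mathsf X\setminus P_x)=\operatorname{span}\{g^\pi_y:y\in P_x\}$$
does not depend on $\pi$. If $y\in P_x$ and $M^\pi_{xy}\neq0$, then $y$ is in the layer of $x$. Therefore
$$\mathcal F_x=L_x(W_x),\tag{7}$$
which proves the first claim.

The entries of $M^\pi_{xy}$ are rational functions of $\pi$. So there is a completely mixed $\pi$ whose graph contains every arc that occurs for any pair. Suppose that $w\to y\to x$ in this graph but $M^\pi_{wx}=0$. The three states are then distinct. Choose $\pi'$, equal to $\pi$ outside $y$, such that
$$\kappa:=\pi'_y[M^\pi_{yx}]\big/\pi'_y[M^\pi_{yy}]\neq0 .$$
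By (5), $g_x^{\pi'}=g^\pi_x-\kappa g^\pi_y$. Thus $M^{\pi'}_{wx}=-\kappa M^\pi_{wy}\ne0$, contrary to the choice of $\pi$. □

**Definition.** Player 1 *owns* $x$ if there is a fixed vector $\psi$ such that every matrix in $\mathcal F_x$ has the form $\phi\psi^\top$. Player 2 owns $x$ if the same holds with $\phi$ fixed. A player owns a layer if he owns all its states.

The fixed factor can be taken to be a row or column of $M^\pi_{xx}$, and so positive. A state may be owned by both players or by neither. Informally, the owner's opponent can only rescale the influence of $x$ on its own layer.

Layers and owners can be computed in polynomial time. It suffices to invert $L_\pi$ for one deterministic $\pi$, find the components of $\Gamma_\pi$, and test rows or columns for proportionality.

### B. Two equivalent descriptions

**Proposition 1.** *Every state has an owner if and only if $M^\pi_{xx}$ has rank one for all $x$ and all stationary pairs $\pi$.*

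*Proof.* Since $M^\pi_{xx}\in\mathcal F_x$, the condition is necessary. Conversely, fix $x$ and take a completely mixed $\pi$ with transitive graph. For $y\in P_x\setminus\{x\}$, the matrix $L_y(g^\pi_x)$ is nonzero and has mean zero under $\pi_y$. It therefore has entries of both signs.

The same is true of $L_y(g)$ for every $g\in W_x$ near $g^\pi_x$. For $y\notin P_x$, we have $L_y(g)=0$. By the intermediate value theorem, some $\pi'$ satisfies $\pi'_y[L_y(g)]=0$ for all $y\neq x$. Then $g$ is a multiple of $g_x^{\pi'}$, so $L_x(g)$ has rank at most one.

The $2\times2$ minors of $L_x(g)$ thus vanish on an open subset of $W_x$, and hence on all of it. By (7), every matrix in $\mathcal F_x$ has rank at most one. A sum of two rank-one matrices has rank two unless their left or their right factors are proportional. So $\mathcal F_x$ is covered by two subspaces: the matrices sharing the left factor of $M^\pi_{xx}$, and those sharing its right factor. It must lie in one of them. □

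**Proposition 2.** *Every layer has an owner if and only if $D(\sigma,\tau)=D_1(\sigma)D_2(\tau)$ for some functions $D_1,D_2$.*

*Proof.* The matrix in (5) is block triangular with respect to the layers. On a layer owned by Player 1, its entries have the form $(\sigma_x'^\top\phi_{xy})(\psi_x^\top\tau'_x)$. The determinant of that block is then a function of $\sigma'$ times a function of $\tau'$. Layers owned by Player 2 are symmetric, so $D$ factors.

Conversely, suppose that $D$ factors. By (6) and Proposition 1, every state has an owner. A layer without an owner would contain distinct states $x$ and $y$ owned by Players 1 and 2, respectively. Take $\pi$ with transitive graph, so that $M^\pi_{xy}$ and $M^\pi_{yx}$ are nonzero.

Since the fixed factors are positive, we can change only $\sigma_x$ and $\tau_y$ to get a pair $\pi'$ with $m_{xy}m_{yx}\ne0$, where $m_{uw}=\pi'_u[M^\pi_{uw}]$. By (5), the two changes made separately multiply $D$ by $m_{xx}$ and $m_{yy}$. Made together, they multiply it by $m_{xx}m_{yy}-m_{xy}m_{yx}$. This contradicts the factorization. □

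### C. Examples

Let $T_x$ be the return time to $x$ when $(a,b)$ is played first and $\pi$ afterwards. A first-passage decomposition shows that $M^\pi_{xx}$ is a positive multiple of the matrix with entries
$$1-\mathbb E[\beta^{T_x}\mid a,b]\ \text{ in case (D)},\qquad \mathbb E[T_x\mid a,b]\ \text{ in case (A)}.\tag{8}$$

A player who alone controls the transitions at a state owns that state. So every layer has an owner under a single controller, and every state has an owner under switching control. In the following examples, both players choose from $\{\frac14,\frac12\}$.

*Example 1.* There are three states, with forced moves $2\to1\to0$. From state $0$, the chain moves to $0,1,2$ with probabilities $1-a-b$, $a+b-ab$, and $ab$. This law is irreducible, and both players affect it at state $0$. In $\Gamma_\pi$, states $1$ and $2$ have no arcs to other states, so the layers are singletons. At state $0$, the matrices in (8) are
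$$(1-\beta)(1+a\beta)(1+b\beta)\qquad\text{and}\qquad(1+a)(1+b).$$
Thus every layer has an owner, for every $\beta$ and for the average cost.

*Example 2.* There are two states. The chain leaves the first with probability $a$ and the second with probability $b$. Every state has an owner. But $D=(1-\beta)(1-\beta+\beta(a+b))$ does not factor, so some layer has none.

*Example 3.* The chain leaves the first of two states with probability $a+b$ and returns at once. The matrix $1+\beta(a+b)$ has rank two, so the first state has no owner.

## IV. The ordered field property

### A. Solving the game layer by layer

**Lemma 2.** *Suppose that every state has an owner. Let $F\subseteq\mathbb R$ be a field containing the entries of $K,c^1,c^2$, and $\beta$ in case (D); none of these need be rational. Then (4) has a solution over $F$, which can be found by solving finitely many linear programs.*

*Proof.* Fix a deterministic reference pair and omit it from the notation. Write $v^i=\sum_ys^i_yg_y$, so that $L_x(v^i)=\sum_ys^i_yM_{xy}$. If $S$ is closed, the conditions (4) at the states of $S$ involve only the unknowns $(\sigma_x,\tau_x,s_x^1,s_x^2)_{x\in S}$.

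Suppose that these conditions have been solved over $F$, starting from $S=\emptyset$. Let $C$ be a layer outside $S$ such that $S\cup C$ is closed. We extend the solution to $S\cup C$.

*Step 1: a real extension exists.* We use Fink's argument [20]. For each pair $\pi$ that agrees with the given solution on $S$, let $v^i(\pi)=L_\pi^{-1}(\pi_x[c^i_x])_x$. This is continuous in $\pi$. Apply Kakutani's theorem to the best replies in the bimatrix games $(c^i_x-L_x(v^i(\pi)))_{i=1,2}$, for $x\notin S$. Since $\pi_x[c^i_x-L_x(v^i(\pi))]=0$, a fixed point satisfies (4) outside $S$.

On $S$, both the coordinates of $v^i(\pi)$ and the given numbers $s^i_y$ solve
$$\sum_{y\in S}\pi_x[M_{xy}]\,s_y=\pi_x[c^i_x]\qquad(x\in S).$$
The coefficient matrix is a diagonal block of the invertible block triangular matrix in (5). So the two solutions agree.

*Step 2: the players decouple.* For $x\in C$, let $I_x$ and $J_x$ be the supports of $\sigma_x$ and $\tau_x$ in this real extension. Put $\tilde c_x=c^1_x-\sum_{y\in S}s^1_yM_{xy}$, which has entries in $F$. Consider the system
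$$\Big[\tilde c_x-\sum_{y\in C}s_yM_{xy}\Big]\tau_x\ge0,\quad\text{with equality on }I_x\qquad(x\in C).\tag{9}$$
The unknowns are $s\in\mathbb R^C$ and nonzero vectors $\tau_x\ge0$ supported in $J_x$. The scale of each $\tau_x$ is immaterial.

There is a transposed system for $(s^2,\sigma)$. As in a bimatrix game, any solutions of the two systems combine, after normalization, into a solution of (4). By symmetry, it suffices to solve (9) over $F$.

*Step 3: linearization.* If Player 1 owns $x$, then $\sum_{y\in C}s_yM_{xy}=\phi_x(s)\psi_x^\top$, with $\phi_x$ linear and $\psi_x>0$. Normalize by $\psi_x^\top\tau_x=1$. The condition at $x$ becomes $\tilde c_x\tau_x\ge\phi_x(s)$, with equality on $I_x$. This is linear in $(s,\tau_x)$.

Otherwise Player 2 owns $x$, and the sum equals $\phi_x\psi_x(s)^\top$, with $\psi_x$ linear and $\phi_x>0$. Let $Q_x$ be the set of pairs $(\tau_x,\lambda)$ such that $\tau_x$ is a probability vector on $J_x$ and $\tilde c_x\tau_x\ge\lambda\phi_x$, with equality on $I_x$. This is a polytope defined over $F$, and it does not depend on $s$.

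The condition at $x$ now says that $\lambda-\psi_x(s)^\top\tau_x$ vanishes somewhere on $Q_x$. This happens exactly when the expression is nonnegative at one vertex and nonpositive at one vertex. Select two such vertices for the real extension, and impose the two resulting inequalities, which are linear in $s$.

We obtain a feasible linear system over $F$, and it has a solution over $F$. At each state of the second kind, interpolating between the selected vertices gives $\tau_x$ over $F$. This solves (9). There are finitely many choices of supports and vertices, so an extension can be found by trying them all. □

### B. Forcing an irrational value

For the converse, we prescribe an irrational solution of (3) and then choose rational costs to fit it, one state at a time.

**Lemma 3.** *Let $M$ be a rational matrix with at least two rows and two columns. Suppose that $\operatorname{rank}M\ge2$, or that $\sigma^\top M\tau=0$ for some probability vectors $\sigma,\tau$. Then $\operatorname{val}[A-\sqrt2M]=0$ for some rational matrix $A$.*

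*Proof.* It is enough to achieve value zero on a submatrix. Indeed, we can then make the other rows very large on the retained columns, and the other columns very negative on the retained rows.

Call a vector in $\mathbb R^2$ *alternating* if it has one positive and one negative entry. If $\xi$ and $\eta$ are alternating, then $\operatorname{val}[\xi\eta^\top]=0$, because each player can make the payoff identically zero.

Suppose first that the rank is at least two. Pass to an invertible $2\times2$ submatrix, still denoted by $M$. Choose alternating $\xi,\eta$ with $\eta^\top M^{-1}\xi\ne0$, and rescale $\xi$ so that this number is $-2\sqrt2$. Then $R_0=\sqrt2I+M^{-1}\xi\eta^\top$ has eigenvalues $\pm\sqrt2$. It lies on the surface
$$\left\{\begin{pmatrix}p&q\\r&-p\end{pmatrix}:p^2+qr=2\right\}.$$
Rational points are dense in this surface, since the points with $q\ne0$ are dense and satisfy $r=(2-p^2)/q$.

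Take a rational point $R$ near $R_0$ and put $A=MR$. The matrix $A-\sqrt2M=M(R-\sqrt2I)$ is singular and has the sign pattern of $\xi\eta^\top$. It is therefore a product of alternating vectors.

Now suppose that $M=\phi\psi^\top$, with rational factors. If $M$ has a zero entry, use that $1\times1$ submatrix and $A=0$. Otherwise one factor, say $\phi$, has entries of both signs. Pass to a $2\times2$ submatrix on which $\phi$ is alternating, and let $A=\phi\,(k,-k)$ for a large integer $k$. Again $A-\sqrt2M$ is a product of alternating vectors. □

**Theorem 1.** *In either case (D) or case (A), the following are equivalent.*

*(a) Every state has an owner.*

*(b) For all real costs $c^1,c^2$, there is a stationary Nash equilibrium whose probabilities and payoffs lie in the field generated by the costs.*

*(c) For every rational cost, the zero-sum game has a rational value.*

*When they hold, finitely many linear programs produce an equilibrium. When they fail, some rational cost gives $v(z)=\sqrt2$ for some $z\in\mathsf Z$.*

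*Proof.* Lemma 2 gives (a)⇒(b) and the algorithm. Taking $c^2=-c^1$ gives (b)⇒(c).

Suppose that (a) fails. By Proposition 1, some $M^\pi_{xx}$ has rank at least two. This is an open condition, so we may take $\pi$ rational. By (2), we can define the rational vector $g=g^\pi_x/g^\pi_x(z_x)$.

The matrix $L_x(g)$ has rank at least two, and $\pi_y[L_y(g)]=0$ for every $y\ne x$. Lemma 3 provides rational matrices $c_y$ with
$$\operatorname{val}[c_y-\sqrt2L_y(g)]=0\qquad\text{for all }y.$$
So $v=\sqrt2g$ solves (3), and $v(z_x)=\sqrt2$. □

The theorem extends to the additive games of [8] and to arbitrary mixtures with them. Call a matrix *additive* if its entries have the form $p(a)+q(b)$. To *freeze* an action pair at a state is to use its transition probabilities there, whatever the players choose.

**Corollary 1.** *Let $S$ be a set of states $x$ at which all the matrices $K(y|x,\cdot,\cdot)$ are additive. The value is rational for every rational cost that is additive on $S$ if and only if, whenever one action pair is frozen at each state of $S$, every state has an owner.*

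*Proof.* Let $v$ solve (3) for such a cost. For $x\in S$, the matrix $c_x-L_x(v)$ is additive, so it has a pure saddle point. Freeze these pairs together with their costs. Then $v$ solves (3) for the frozen game, and Theorem 1 gives sufficiency.

Conversely, suppose that freezing the pairs $(a_y,b_y)_{y\in S}$ leaves a state without an owner. Construct $x$ and $g$ for the frozen law as in Theorem 1. Frozen states have constant influence matrices, so $x\notin S$. Hence $L_y(g)_{a_yb_y}=0$ for $y\in S$.

At these states use the additive cost $B(\mathbf 1\{a\ne a_y\}-\mathbf 1\{b\ne b_y\})$, with $B$ a large integer. At the other states use Lemma 3. Then $\sqrt2g$ solves (3) for the original law. □

## V. The reach of regret minimization

### A. When one static game suffices

**Theorem 2.** *In either case (D) or case (A), the equality $\operatorname{val}[G_z]=v(z)$ holds for every cost and every $z\in\mathsf Z$ if and only if every layer has an owner.*

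*Proof.* By Proposition 2, we may replace the condition on layers by the factorization of $D$. Write $\sigma(f)=\prod_x\sigma_x(f(x))$, and define $\tau(h)$ likewise. By Cramer's rule, $D$ and $D\gamma_z$ are determinants whose row $x$ is bilinear in $(\sigma_x,\tau_x)$. As in [16], expanding the rows gives
$$\begin{aligned}D(\sigma,\tau)&=\sum_{f,h}\sigma(f)\tau(h)D(f,h),\\ (D\gamma_z)(\sigma,\tau)&=\sum_{f,h}\sigma(f)\tau(h)(D\gamma_z)(f,h).\end{aligned}\tag{10}$$

*Sufficiency.* Suppose that $D=D_1D_2$, and let $\sigma$ be an optimal stationary strategy. By (10), $\mu(f)=\sigma(f)D_1(f)/D_1(\sigma)$ is a probability distribution, and
$$\sum_f\mu(f)\gamma_z(f,h)=\gamma_z(\sigma,h)\le v(z)\qquad\text{for all }h.$$
Thus $\operatorname{val}[G_z]\le v(z)$. The reverse inequality is symmetric.

*Necessity.* Suppose that the values always agree. Since $G_z$ has a rational value for rational costs, Theorem 1 and Proposition 1 show that every $M^\pi_{xx}$ has rank one.

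Assume that $D$ does not factor. By (10), $\log|D(f,h)|$ is not a sum of a function of $f$ and a function of $h$. Changing one coordinate at a time, we find a nonzero mixed second difference. That is, there are $f_1,f_2$ differing at a single state $x$, and $h_1,h_2$ differing at a single state $y$, such that the matrix
$$d_{ij}=|D(f_i,h_j)|\qquad(i,j\in\{1,2\})$$
is invertible. By (6) and the rank-one property, $x\ne y$.

Choose distinct actions $b_1,b_2$ of Player 2, and let $h_{jk}$ be $h_j$ with its action at $x$ replaced by $b_k$. Put $z=z_x$. The rank-one property shows that $D(f_i,h_{jk})/D(f_i,h_j)$ does not depend on $i$. Also, $D(\pi)g^\pi_x(z)$ is a cofactor of $L_\pi$ that omits row $x$. Together with (2), these facts give
$$g_x^{(f_i,h_{jk})}(z)=\kappa_{jk}/d_{ij}\qquad\text{for some }\kappa_{jk}>0.$$

Define a cost as follows:

- $c(x,f_i(x),b_k)=(-1)^{i+k}$;
- $c(w,a,b)=B>0$ whenever $a\notin\{f_1(w),f_2(w)\}$;
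- all other entries are zero.

Every matrix $c_w$ has value zero. So $v=0$ solves (3), and the stochastic game has value zero.

In $G_z$, the policy $h_{jk}$ earns
$$(-1)^k\kappa_{jk}\Big(\frac{\mu_2}{d_{2j}}-\frac{\mu_1}{d_{1j}}\Big)$$
against a mixture $(\mu_1,\mu_2)$ of $f_1$ and $f_2$. Since $(d_{ij})$ is invertible, this is positive for some $(j,k)$. The $2\times4$ subgame therefore has positive value. After a small perturbation of an optimal strategy, Player 2 has a mixture $\nu$ that charges all four policies and earns a positive amount against both $f_1$ and $f_2$. It does not depend on $B$.

Consider any other policy $f$. If, against some $h_{jk}$, it takes an action of cost $B$ at a state of positive occupation measure, then by (1) its cost against $\nu$ is positive for large $B$. Otherwise it agrees with one $f_i$ at all states visited, and has the same cost against $\nu$. Hence $\operatorname{val}[G_z]>0$ for large $B$, a contradiction. □

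This determines when the method of [5] reaches the dynamic value. Let $V_T(x)$ be the value of the $T$-stage game with averaged costs and closed-loop strategies for both players. Suppose that the players repeat the static game $G_o$ for $N$ rounds, with regrets at most $R^1,R^2\ge0$. Let $\bar G_N$ be their average payoff.

**Corollary 2.** *In case (A), if every layer has an owner, then for every cost and every state $x$,*
$$|\bar G_N-V_T(x)|\le\frac{R^1+R^2}{N}+\frac{\max v-\min v}{T},$$
*where $v$ solves (3). Otherwise, there is a cost for which $\lim_N\bar G_N\neq\lim_TV_T(x)$ for every pair of algorithms with sublinear regret.*

*Proof.* The regret bounds give
$$\operatorname{val}[G_o]-R^2/N\le\bar G_N\le\operatorname{val}[G_o]+R^1/N.$$
By (3), the $T$-stage game with terminal cost $v$ has total value $Tv(o)+v(x)$. Removing the terminal cost gives $|V_T(x)-v(o)|\le(\max v-\min v)/T$. Both claims now follow from Theorem 2. □

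### B. Average costs without ergodicity

The discounted criteria also give results for the limit value $V_\infty=\lim_TV_T$ of an arbitrary rational transition law. We use the theorem of Bewley and Kohlberg [21]: the discounted value $v_\beta$ is analytic on some interval $(\beta_0,1)$, and $(1-\beta)v_\beta\to V_\infty$ as $\beta\to1$.

**Corollary 3.** *Each of the conditions "every state has an owner" and "every layer has an owner" holds either for all $\beta\in(0,1)$ or for at most $2|\mathsf X|$ values of $\beta$.*

*If the first holds for all $\beta$, then $V_\infty$ is rational for every rational cost. If the second holds for all $\beta$, then $V_\infty(z)$ is the value of the matrix game of long-run average costs from $z$ between deterministic policies.*

*Proof.* By (6) and Propositions 1 and 2, each condition says that certain $2\times2$ determinants of values of $D$ vanish. These are polynomials in $\beta$ of degree at most $2|\mathsf X|$.

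Under the first condition, Lemma 2 gives $v_\beta(z)\in\mathbb Q(\beta)$ for every real $\beta\in(\beta_0,1)$. There are only countably many rational functions over $\mathbb Q$. So one of them agrees with $v_\beta(z)$ at uncountably many points, and hence on the whole interval. The finite limit of $(1-\beta)v_\beta(z)$ at $1$ is then rational.

Under the second condition, multiply the equality in Theorem 2 by $1-\beta$ and let $\beta\to1$ through rational values. □

## VI. Conclusion

We have characterized the transition laws that have the ordered field property for all costs, and those for which the static game between deterministic policies always has the correct value. The first property holds exactly when every state has an owner, and the second exactly when every layer does. Both can be tested in polynomial time. Moreover, a transition law that gives rational values in all zero-sum games with rational costs also gives rational equilibria in all such nonzero-sum games.

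Three limitations remain. For average costs, the necessity results assume irreducibility, and Corollary 3 gives only sufficient conditions without it. Classes that tie together the costs at different states, such as that of [9], are outside our framework. Finally, the negative part of Corollary 2 concerns regret minimization in the static game, and does not rule out other learning schemes.
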